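# Minimax Regret for Stochastic Online Bilevel Optimization with One Sample per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bilevel optimization (OBO) with a nonconvex outer objective, a strongly convex inner objective, and one stochastic sample per round. Let $V_T$ be the variation of the outer values and $\Psi_T$ the squared variation of the derivatives and inner solutions. We give a single-loop algorithm with local regret $\mathcal O(T^{1/3}(1+V_T)^{2/3}+T^{2/3}\Psi_T^{1/3})$. It uses no window smoothing and no knowledge of $V_T$ or $\Psi_T$. Its regret is sublinear whenever $V_T,\Psi_T=o(T)$, whereas the previous one-sample bound, $\mathcal O(T^{1/3}(1+V_T)+T^{2/3}\Psi_T)$, requires $V_T=o(T^{2/3})$ and $\Psi_T=o(T^{1/3})$. We also prove a lower bound of $\Omega(T^{2/3}\Psi_T^{1/3})$ for every algorithm, even when $V_T=0$. This determines the minimax regret on bounded domains for $1/T\le\Psi_T\le T$, and shows that the previous bound cannot hold as stated for small $\Psi_T$. The upper bound extends to function value feedback.

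## 1 Introduction

In bilevel optimization one minimizes $f(x,y^*(x))$, where $y^*(x)$ minimizes a second objective $g(x,\cdot)$. Hyperparameter tuning and meta-learning are standard examples. When data arrive as a drifting stream, both objectives depend on time. Online bilevel optimization (OBO) [4, 5, 6] models this: in round $t$ the learner picks $x_t\in\mathcal X$ and is judged by how close $x_t$ is to being stationary for

$$
F_t(x):=f_t(x,y_t^*(x)),\qquad y_t^*(x):=\operatorname*{argmin}_{y\in\mathbb R^{d_2}}g_t(x,y).\tag{OBO}
$$

With exact oracles, Jia, Wang and Chen [2] obtain local regret $\mathcal O(1+V_T)$ and a matching lower bound for hypergradient methods. Less is known with noisy oracles. Nazari, Hou, Tarzanagh, Shen and Michailidis [1] introduced SOGD, which draws one sample per round. Their main result [1, Theorem 2.6] states the regret bound

$$
\mathcal O\big(T^{1/3}(\sigma^2+1+V_T)+T^{2/3}\Psi_T\big)\tag{1}
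$$

for noise variance $\sigma^2$ and bounded initial error. Jia and Chen [3] tolerate more variation and avoid second derivatives, at the cost of $\mathcal O(T^{5/3}\log T)$ samples. We ask what regret is achievable with one sample per round.

| Method | Samples per round | Local regret | Sublinear if |
|---|---|---|---|
| SOGD [1], as stated (see Remark 3.2) | $1$ | $T^{1/3}(1+V_T)+T^{2/3}\Psi_T$ | $V_T=o(T^{2/3})$, $\Psi_T=o(T^{1/3})$ |
| SF²OBO [3] | $\tilde{\mathcal O}(T^{2/3})$ | $T^{2/3}+V_T+H_{2,T}$ | $V_T,H_{2,T}=o(T)$ |
| **Theorem 2.5** | $1$ | $T^{1/3}(1+V_T)^{2/3}+T^{2/3}\Psi_T^{1/3}$ | $V_T,\Psi_T=o(T)$ |
| **Corollary 2.7** (bounded $\mathcal X$) | $1$ | $T^{1/3}+T^{2/3}\Psi_T^{1/3}$ | $\Psi_T=o(T)$ |
| **Theorem 3.1** (lower bound) | $1$ | $T^{2/3}\Psi_T^{1/3}$ | |

*Table 1. Stochastic regret without window smoothing. The noise level and the other problem constants are suppressed. The variations are defined in (5).*

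**Our Contributions.**

- **Smaller regret, with adaptation to the environment.** Under the assumptions of [1], we reduce the exponents of $V_T$ and $\Psi_T$ from $1$ to $2/3$ and $1/3$ (Theorem 2.5). The algorithm is given neither quantity, and the horizon may also be unknown (Corollary 2.8).

- **A matching lower bound.** The term $T^{2/3}\Psi_T^{1/3}$ is unavoidable even if $F_t$ never changes (Theorem 3.1). It is also the only term by which our bound can exceed (1). Thus, wherever (1) is of smaller order than our bound, no algorithm attains (1).

- **Function value feedback without batches.** The same regret is attained from $\mathcal O(d_1+d_2)$ function values of one sample per round (Theorem 4.1).

Appendix A discusses related work and the origins of our tools.

## 2 Stochastic OBO with Gradient and Hessian–Vector Oracles

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The set $\mathcal X\subseteq\mathbb R^{d_1}$ is closed and convex, with projection $\Pi_{\mathcal X}$ and normal cone $\mathcal N_{\mathcal X}(x)$. We put $z=(x,y)$ and assume $T\ge2$.

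**Stochastic OBO Setting.** The objectives are $f_t=\mathbb E f_t(\cdot\,;\xi_t)$ and $g_t=\mathbb E g_t(\cdot\,;\zeta_t)$. They are fixed in advance and unknown to the learner, and the samples $(\xi_t,\zeta_t)$ are independent across rounds. After playing $x_t$, the learner may query the sample of round $t$. For parameters $\alpha_t>0$, the bilevel local regret of [1] is

$$
\text{BL-Reg}_T:=\sum_{t=1}^T\mathbb E\Big\|\frac{x_t-\Pi_{\mathcal X}[x_t-\alpha_t\nabla F_t(x_t)]}{\alpha_t}\Big\|^2 .
$$

We bound a stronger quantity that has no parameters:

$$
\mathrm{Reg}_T:=\sum_{t=1}^T\mathbb E\operatorname{dist}\big(0,\nabla F_t(x_t)+\mathcal N_{\mathcal X}(x_t)\big)^2 .\tag{2}
$$

If $n\in\mathcal N_{\mathcal X}(x)$, then $x=\Pi_{\mathcal X}[x+\alpha n]$. Since projections are nonexpansive, $\text{BL-Reg}_T\le\mathrm{Reg}_T$ for every choice of $(\alpha_t)$.

From the constants $\mu,\ell,\sigma$ of Assumptions 2.1–2.4 below, define

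$$
p=\ell/\mu,\qquad L=4\ell p,\qquad \kappa=L/\mu,\qquad s^2=2p^2\sigma^2,\qquad \Sigma=s^2T .
$$

As in [1, 8, 9], we keep a variable $v$ in $\mathcal Z_p=\{v\in\mathbb R^{d_2}:\|v\|\le p\}$ to solve the linear system in the hypergradient. For $u=(x,y,v)\in\mathcal U:=\mathcal X\times\mathbb R^{d_2}\times\mathcal Z_p$, the ideal search direction is

$$
h_t(u)=(h_t^x,h_t^y,h_t^v)(u):=\big(\nabla_xf_t(z)+\nabla^2_{xy}g_t(z)v,\ \ \nabla_yg_t(z),\ \ \nabla_yf_t(z)+\nabla_y^2g_t(z)v\big).\tag{3}
$$

Let $\hat h_t(u)$ be the same expression for the sample of round $t$.

**An aggregated search direction.** A recursive momentum estimator [7] of $h_t(u_t)$ with forgetting rate $\eta$ accumulates squared error of order

$$
\eta\,\sigma^2T+\eta^{-1}\sum_t\|u_{t+1}-u_t\|^2+\eta^{-2}\Psi_T .\tag{4}
$$

The best rate therefore depends on $\Psi_T$, and the best step size depends on $V_T$ as well. Three devices remove the need to know these quantities.

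First, we run $\mathcal O(\log T)$ estimators on the same two oracle answers and combine them by online least squares. Each estimator is formed before the current sample is drawn, so that sample provides an unbiased test of it.

Second, we center the regression at a median of the last seven observations. This lets the analysis work with only a second moment of the noise. Given seven points, find for each the smallest closed ball around it that contains four of the seven, counted with multiplicity. Then $\operatorname{med}$ returns the first point whose ball has the smallest radius.

Third, the step size *increases* with the observed squared length of the search directions. The forgetting rates are kept above a multiple of its square.

> **Algorithm 1: Aggregated SOGD**
>
> **Require:** $u_1\in\mathcal U$, $T$, $\varepsilon\in(0,1]$. Set $N=\lceil\log_2T\rceil+1$, $\lambda=1+s^2$, $A_0=\lambda I_N$, $R_0=1$, $Q_0=0$, $m_1^i=0$ for $0\le i<N$, and $o_j=0$ for $j\le0$.
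>
> **For** $t=1,\dots,T$, play $x_t$ and do the following.
>
> **S1.** Let $c_t=\operatorname{med}(o_{t-7},\dots,o_{t-1})$, and let $X_t$ be the matrix with columns $m_t^i-c_t$. Set
> $$A_t=A_{t-1}+X_t^\top X_t,\qquad \mathbf d_t=(\mathbf d_t^x,\mathbf d_t^y,\mathbf d_t^v)=c_t+X_tA_t^{-1}\sum_{j=1}^{t-1}X_j^\top(o_j-c_j).$$
>
> **S2.** Set $R_t=\max\{R_{t-1},\,1+Q_{t-1}+\|\mathbf d_t\|^2\}$, $\gamma_t=R_t/(R_t+\Sigma)$ and $\tau_t=\varepsilon\sqrt{\gamma_t}/L$. Update
> $$x_{t+1}=\Pi_{\mathcal X}[x_t-\kappa^{-9}\tau_t\mathbf d_t^x],\quad y_{t+1}=y_t-\kappa^{-3}\tau_t\mathbf d_t^y,\quad v_{t+1}=\Pi_{\mathcal Z_p}[v_t-\tau_t\mathbf d_t^v].$$
> Set $q_t=\kappa^9(x_t-x_{t+1})/\tau_t$, $\rho_t^2=\|q_t\|^2+\|\mathbf d_t^y\|^2+\|\mathbf d_t^v\|^2$ and $Q_t=Q_{t-1}+\rho_t^2$.
>
> **S3.** Draw one sample and query $o_t=\hat h_t(u_t)$ and $o_t'=\hat h_t(u_{t+1})$. For each $i$, set
> $$\eta_t^i=\max\Big\{2^{-i},\frac2{t+1},\varepsilon\gamma_t\Big\},\qquad m_{t+1}^i=o_t'+(1-\eta_t^i)(m_t^i-o_t).$$

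Like SOGD, the algorithm evaluates one sample at two points per round. The additional work is $\mathcal O((d_1+d_2)\log^2T+\log^3T)$ arithmetic operations per round.

Our assumptions are those of [1], with the Lipschitz constants merged into one. Without loss of generality, $0<\mu\le1\le\ell$.

**Assumption 2.1.** Each $g_t$ is $C^2$, and $g_t(x,\cdot)$ is $\mu$-strongly convex for $x\in\mathcal X$.

**Assumption 2.2.** On $\mathcal X\times\mathbb R^{d_2}$ and for every sample, $\|\nabla f_t(\cdot\,;\xi)\|\le\ell$, and $\nabla f_t(\cdot\,;\xi)$, $\nabla g_t(\cdot\,;\zeta)$ and $\nabla^2g_t(\cdot\,;\zeta)$ are $\ell$-Lipschitz.

**Assumption 2.3.** $|F_t|\le M$ on $\mathcal X$.

**Assumption 2.4.** The sample versions of $\nabla_xf_t$, $\nabla_yf_t$, $\nabla_yg_t$, $\nabla^2_{xy}g_t$ and $\nabla_y^2g_t$ are unbiased. At every point, their mean squared errors sum to at most $\sigma^2$.

We also use the variation measures of [1]:

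$$
\begin{aligned}
V_T&=\sum_{t=2}^T\sup_{x\in\mathcal X}|F_t(x)-F_{t-1}(x)|,\qquad H_{2,T}=\sum_{t=2}^T\sup_{x\in\mathcal X}\|y_t^*(x)-y_{t-1}^*(x)\|^2,\\
D_T&=\sum_{t=2}^T\Big(\sup_z\|\nabla_x(f_t-f_{t-1})(z)\|^2+\sup_z\|\nabla_y(f_t-f_{t-1})(z)\|^2\Big),\\
G_T&=\sum_{t=2}^T\ \sum_{\partial\in\{\nabla_y,\nabla_y^2,\nabla^2_{xy}\}}\|\partial(g_t-g_{t-1})(z_t)\|^2,\qquad \Psi_T=H_{2,T}+D_T+\mathbb E\,G_T .
\end{aligned}\tag{5}
$$

As in [1], $G_T$ is evaluated along the iterates, so we take its expectation. Put $E_1=\|y_1-y_1^*(x_1)\|^2$ and $\Delta_T=1+M+E_1+V_T$.

**Theorem 2.5.** *There are constants $\varepsilon\in(0,1]$ and $C$, depending only on $\ell$ and $\mu$, such that under Assumptions 2.1–2.4, Algorithm 1 satisfies*

$$
\mathrm{Reg}_T\le C\Big((\sigma^2T)^{1/3}\Delta_T^{2/3}+(\sigma^2T)^{2/3}\Psi_T^{1/3}+\Delta_T+\Psi_T+\sigma^2T^{1/4}\log^2T\Big).\tag{6}
$$

**Remark 2.6 (Comparison with SOGD).** The regret never exceeds $L^2T$. Hence, for bounded $\sigma$, $M$ and $E_1$, (6) gives the rate in Table 1. For example, if $V_T=T^{2/3}$ and $\Psi_T=T^{1/3}$, then (1) is linear in $T$ and (6) is $\mathcal O(T^{7/9})$. When $\sigma=0$, (6) becomes $\mathcal O(\Delta_T+\Psi_T)$, the form known for deterministic single-loop methods [2].

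On a bounded domain, $V_T$ is not needed.

**Corollary 2.7.** *If $\mathcal X$ is bounded, then $\mathrm{Reg}_T\le C'(T^{1/3}+T^{2/3}\Psi_T^{1/3})$. Here $C'$ depends only on $\ell$, $\mu$, $\sigma$, $E_1$ and the diameter of $\mathcal X$.*

The horizon is not needed either.

**Corollary 2.8.** *A restarted version of Algorithm 1, which makes one more gradient query per round on the same sample, does not use $T$. It satisfies (6) for all $T\ge2$, with the additional term $C(\sigma^2T^{1/3}+(1+M)\log T)$.*

The proofs are in Appendix C.

## 3 A Lower Bound for Stochastic OBO

The next result places no restriction on the algorithm. The learner may be randomized, and it may see all $T$ sample functions in full before choosing any $x_t$.

**Theorem 3.1.** *Let $\sigma>0$, $0<\Psi\le\sigma^2T$, $\mathcal X=[-1,1]$ and $d_2=2\lceil32\log(3T)\rceil$. For every learner there is an instance satisfying Assumptions 2.1–2.4 with $\mu=1$, $M=2$ and an absolute constant $\ell$, for which*

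$$
V_T=D_T=0,\qquad \Psi_T\le\Psi,\qquad \|y_t^*(x)\|\le1,
$$

*and, for all $\alpha_t\in(0,1]$,*

$$
\text{BL-Reg}_T\ge\frac1{128}\min\big\{T,\ (\sigma^2T)^{2/3}\Psi^{1/3}\big\}.
$$

The proof is in Appendix D. The inner solution moves slowly within one of two sets, which lead to two different time-invariant objectives $F_+$ and $F_-$. The sets are well separated, but they generate nearly the same distribution of observations.

By Theorem 3.1 and Corollary 2.7, for a fixed noise level $\sigma\ge1$, the dimension-free minimax regret on bounded domains with budget $\Psi_T\le\Psi$ is

$$
\Theta\big(T^{2/3}\Psi^{1/3}\big)\qquad\text{for all }1/T\le\Psi\le T .
$$

There is no logarithmic gap, and the rate is the same under any additional budget on $V_T$.

**Remark 3.2 (The bound stated for SOGD).** Take $\sigma=1$, $\Psi=T^{-1/3}$ and $y_1=v_1=0$. Then (1) is $\mathcal O(T^{1/3})$, while Theorem 3.1 gives $\Omega(T^{5/9})$. So [1, Theorem 2.6] does not hold as stated.

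The discrepancy can be traced to the proof of [1, Lemma C.2] and its analogues. They discard the cross term between the old estimation error and the new increment. That increment has conditional mean proportional to $\nabla_y(g_t-g_{t+1})(z_t)$, so the cross term need not vanish. Keeping it changes the cost of drift from $\eta^{-1}\Psi_T$ to the $\eta^{-2}\Psi_T$ in (4). Our proofs use no result of [1].

**Remark 3.3 (Batches).** With $b$ samples per round, Theorems 2.5 and 3.1 hold with $\sigma^2/b$ in place of $\sigma^2$. For the upper bound, average $\hat h_t$ over the batch. For the lower bound, the batch mean is a sufficient statistic in our Gaussian construction.

For $\sigma=1$, taking $b=\lceil T^{1/3}\rceil$ gives regret $\mathcal O(T^{2/3}+\Delta_T+\Psi_T)$. Taking $\Psi=T^{2/3}$ in Theorem 3.1 shows that no batch size $b=o(T^{1/3})$ achieves this bound or that of [3]. The result of [3] is not subsumed by ours, since it needs no control of $D_T$ or $G_T$.

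## 4 Stochastic OBO with Function Value Oracles

Now suppose that the learner can only evaluate $f_t(\cdot\,;\xi_t)$ and $g_t(\cdot\,;\zeta_t)$. As in [1], one sample may be evaluated at several points, including points slightly outside the domain. Put $d=d_1+d_2$ and $r=(2\ell p^2\sqrt d\,T^2)^{-1}$.

Let $\tilde\nabla\varphi(z)$ be the vector with coordinates $(\varphi(z+r\mathbf e_j)-\varphi(z))/r$, for $1\le j\le d$. In the sample version of (3), replace gradients by $\tilde\nabla$, and replace $(\nabla^2_{xy}g_t\,v,\nabla_y^2g_t\,v)$ by

$$
\frac{\tilde\nabla g_t(x,y+rv;\zeta_t)-\tilde\nabla g_t(x,y;\zeta_t)}{r}.\tag{7}
$$

**Theorem 4.1.** *Suppose Assumptions 2.1–2.4 hold, with Assumption 2.2 valid within distance $r$ of $\mathcal X\times\mathbb R^{d_2}$. With these replacements, Algorithm 1 uses one sample and $6(d+1)$ function values per round, and it satisfies (6).*

The zeroth-order result [1, Theorem 3.2] draws $T^{2/3}/d^{3/4}$ inner samples per round and assumes a uniform variance bound for its randomized estimators. Its regret has factors $d^{3/4}$ and $d^{3/2}$. It also measures variation differently, so the two bounds are not comparable term by term. Theorem 3.1 covers function value feedback, so the minimax rate of Section 3 holds in this model too.

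## 5 Conclusion

One sample per round suffices for sublinear local regret whenever $V_T$ and $\Psi_T$ are sublinear. On bounded domains, our rate is minimax optimal for $1/T\le\Psi_T\le T$. We have not shown that the term $T^{1/3}\Delta_T^{2/3}$ is necessary when it dominates, which matters on unbounded domains and when $\Psi_T<1/T$. Unlike SOGD, our algorithm uses an upper bound on $\sigma$. We have not optimized the dependence on the condition number, and we report no experiments.

## Appendix A. Related Work

**OBO.** Window-smoothed local regret is due to [10] and was brought to bilevel problems in [4, 5, 6]. The closest papers are [1, 2, 3], which study unsmoothed regret. Our model and variation measures come from [1]. The simultaneous update of $(x,y,v)$ comes from [1, 8, 9], and finite-difference Hessian–vector products are used in [1, 9]. The lower bounds in [2] concern exact oracles and a linear-span class of algorithms, whereas ours is statistical.

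**Tracking under drift.** Variation budgets were studied in [11]. The balance between noise and drift that produces $(\sigma^2T)^{2/3}\Psi^{1/3}$ is familiar from tracking and nonparametric forecasting [12, 13, 14]. We show that it can be attained adaptively in nonconvex bilevel problems, and that it must be paid even when $F_t$ is constant in time.

**Adaptive estimation.** The estimators $m_t^i$ are versions of STORM [7]. The one-round-delayed form, indexed by an averaging length, also appears in [18] for a fixed objective. STORM+ [17] sets its parameters from accumulated norms, with decreasing step sizes. Aggregating over a grid of time scales is standard in nonstationary online learning [15, 16]. Step S1 uses the Vovk–Azoury–Warmuth forecaster [19, 20] and the robust selection rule of [21, 22].

**Functional estimation.** Our lower bound combines signed bumps on a packing [23, 24], testing between two mixtures [25], and the random-coding argument behind channel resolvability [26].

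## Appendix B. Preliminary Lemmas

Set $(f_{T+1},g_{T+1})=(f_T,g_T)$, and define

$$
\begin{gathered}
v_t^\circ(z)=-[\nabla_y^2g_t(z)]^{-1}\nabla_yf_t(z),\qquad Y_t=\|\nabla_yg_t(z_t)\|,\qquad W_t=\|v_t-v_t^\circ(z_t)\|,\\
\delta_t=\sup_{v\in\mathcal Z_p}\|h_t(z_t,v)-h_{t-1}(z_t,v)\|,\qquad J=\sum_{t=2}^T\delta_t^2 .
\end{gathered}
$$

Note that $\delta_{T+1}=0$ and $\kappa\ge L\ge4p\ge4$.

**Lemma B.1.** *Under Assumptions 2.1, 2.2 and 2.4, the following hold.*

*(a) The maps $\hat h_t$ and $h_t$ are $L$-Lipschitz on $\mathcal U$. Also $\|h_t^x\|,\|h_t^v\|\le L$ and $\mathbb E\|\hat h_t(u)-h_t(u)\|^2\le s^2$.*

*(b) $\mathbb EJ\le2p^2\Psi_T$.*

*(c) The map $v_t^\circ$ takes values in $\mathcal Z_p$ and is $\kappa$-Lipschitz. Also $\|v_t^\circ(z_t)-v_{t-1}^\circ(z_t)\|\le\delta_t/\mu$.*

*(d) The gradient $\nabla F_t$ is bounded by $L$ and is $\kappa^3$-Lipschitz. Also $\|\nabla F_t(x_t)-h_t^x(u_t)\|\le\kappa^3(Y_t+W_t)$.*

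*Proof.* (a), (b). We have $(h^x,h^v)=\nabla f+\nabla^2g\cdot(0,v)$. This pair has norm at most $\ell+\ell p$ and Lipschitz constant at most $2\ell+\ell p$. The block $h^y$ is $\ell$-Lipschitz. The same holds for each sample. The variance and drift bounds follow by applying $\|a+Bv\|^2\le2\|a\|^2+2p^2\|B\|^2$ to each block.

(c) The bound $\|v_t^\circ\|\le\ell/\mu$ is immediate. Since

$$
h_t^v(z,v)=\nabla_y^2g_t(z)\,(v-v_t^\circ(z)),\tag{8}
$$

we have $\|v-v_t^\circ(z)\|\le\|h_t^v(z,v)\|/\mu$. Taking $v=v_t^\circ(z')$, for which $h_t^v(z',v)=0$, gives the Lipschitz bound. Taking $z=z_t$ and $v=v_{t-1}^\circ(z_t)$ gives the drift bound.

(d) Implicit differentiation gives $\nabla F_t(x)=h_t^x(u_t^*(x))$, where $u_t^*(x)=(x,y_t^*(x),v_t^\circ(x,y_t^*(x)))$. The map $y_t^*$ is $p$-Lipschitz, so $u_t^*$ has Lipschitz constant at most $(1+p)(1+\kappa)\le\kappa^2$. Strong convexity gives $\|y_t-y_t^*(x_t)\|\le Y_t/\mu$. Hence $\|u_t-u_t^*(x_t)\|\le(1+\kappa)Y_t/\mu+W_t$. Now apply (a). ∎

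**Lemma B.2.** *If $a,b,c,\delta\ge0$, $\theta\in[0,1]$ and $a\le(1-\theta)b+\theta c+\delta$, then $a^2\le(1-\theta)b^2+\theta c^2+2\delta a$.*

*Proof.* Use $a^2\le(a-\delta)_+^2+2\delta a$ and convexity of the square. ∎

Next is the Vovk–Azoury–Warmuth inequality [19, 20] for vector responses. We include its proof.

**Lemma B.3.** *Let $X_t$ be matrices with $N$ columns, let $b_t$ be vectors, and let $\lambda>0$. Put*

$$
A_t=\lambda I+\sum_{j\le t}X_j^\top X_j,\qquad w_t=A_t^{-1}\sum_{j<t}X_j^\top b_j,\qquad \pi_t=\|X_tA_t^{-1}X_t^\top\| .
$$

*Then for every $w$,*

$$
\sum_{t=1}^T\|X_tw_t-b_t\|^2\le\sum_{t=1}^T\|X_tw-b_t\|^2+\lambda\|w\|^2+\sum_{t=1}^T\pi_t\|b_t\|^2 .
$$

*Moreover, $\pi_t\le1$, $\sum_t\pi_t\le N\log(1+\lambda^{-1}\sum_t\|X_t\|_F^2)$, and $\|X_tw_t\|^2\le\sum_{j<t}\|b_j\|^2$.*

*Proof.* Let $S_t=\sum_{j\le t}X_j^\top b_j$ and $\varphi_t=S_t^\top A_t^{-1}S_t=\max_w\{2S_t^\top w-w^\top A_tw\}$. Expanding $\varphi_t$, and inserting $w_t$ into the maximum for $\varphi_{t-1}$, gives

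$$
\begin{aligned}
\varphi_t&\le S_{t-1}^\top A_t^{-1}S_{t-1}+2b_t^\top X_tw_t+\pi_t\|b_t\|^2,\\
\varphi_{t-1}&\ge S_{t-1}^\top A_t^{-1}S_{t-1}+\|X_tw_t\|^2 .
\end{aligned}
$$

Thus $\|X_tw_t\|^2-2b_t^\top X_tw_t\le\varphi_{t-1}-\varphi_t+\pi_t\|b_t\|^2$. Sum over $t$ and use $-\varphi_T\le w^\top A_Tw-2S_T^\top w$ to obtain the main claim.

The eigenvalues of $P_t=X_tA_t^{-1}X_t^\top$ lie in $[0,1)$, and $\det A_{t-1}/\det A_t=\det(I-P_t)\le e^{-\pi_t}$. So $\sum_t\pi_t\le\log\det(A_T/\lambda)$, which gives the stated bound. Finally, $w_t$ minimizes $\lambda\|w\|^2+\|X_tw\|^2+\sum_{j<t}\|X_jw-b_j\|^2$. Comparing with $w=0$ gives the last claim. ∎

## Appendix C. Proof of Regret Bounds for Aggregated SOGD

**Proof Roadmap.** Put

$$
a_t=h_t(u_t),\qquad e_t=\|\mathbf d_t-a_t\|,\qquad \mathcal E=\sum_{t=1}^Te_t^2,\qquad R=R_T,\qquad Q=Q_T .
$$

Lemmas C.1–C.3 bound $\mathbb E\mathcal E$ by a multiple of $\varepsilon\mathbb ER$ plus terms that appear in (6). Lemmas C.4–C.6 bound $R$, on every sample path, by a multiple of $\mathcal E$ plus similar terms. Neither multiplier depends on $\varepsilon$, so for small $\varepsilon$ the two inequalities bound both quantities.

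To cover Theorem 4.1, we allow the answers $o_t,o_t'$ to differ from $\hat h_t(u_t),\hat h_t(u_{t+1})$ by at most $T^{-2}$ in norm. The symbol $\lesssim$ hides absolute constants. The letter $C$ denotes constants that depend only on $\ell$ and $\mu$, and in particular not on $\varepsilon$.

Let $\mathbb E_{t-1}$ denote expectation given the samples of rounds $1,\dots,t-1$. These samples determine $m_t^i$, $c_t$, $\mathbf d_t$, $\eta_t^i$, $\rho_t$, $u_{t+1}$ and $\delta_{t+1}$. By induction, using Lemma B.1(a) and the last claim of Lemma B.3, all iterates, answers and directions are square integrable. In particular, $\mathbb ER<\infty$.

Projections are nonexpansive, so $\|q_t\|\le\|\mathbf d_t^x\|$ and

$$
Q_t\le R_t,\qquad L\|u_{t+1}-u_t\|\le\varepsilon\sqrt{\gamma_t}\,\rho_t,\qquad \|a_{t+1}-a_t\|\le\delta_{t+1}+\varepsilon\rho_t .\tag{9}
$$

Finally, put $U=1+\|a_1\|^2+\mathbb EJ+\varepsilon\mathbb ER$ and $\bar s=s+T^{-2}$.

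### C.1 Bounds on the Momentum Estimators

**Lemma C.1.** *For each $i$,*

$$
\mathbb E\sum_{t=1}^T\|m_t^i-a_t\|^2\lesssim U+s^2\log T+2^{-i}\Sigma+4^i\,\mathbb EJ .
$$

*Proof.* We drop the superscript $i$. Let $\bar m_t$ follow the recursion in S3 with the same $u_t$ and $\eta_t$, but with the exact values of $\hat h_t$. Then $\|m_t-\bar m_t\|\le2/T$, so it suffices to bound $\bar e_t=\bar m_t-a_t$.

With $n_t=\hat h_t-h_t$, we have

$$
\bar e_{t+1}=\big[(1-\eta_t)\bar e_t+(h_t-h_{t+1})(u_{t+1})\big]+\big[\eta_tn_t(u_t)+n_t(u_{t+1})-n_t(u_t)\big].
$$

The first bracket is determined by the first $t-1$ samples. By convexity, its squared norm is at most $(1-\eta_t)\|\bar e_t\|^2+\delta_{t+1}^2/\eta_t$. The second bracket has conditional mean zero. By Lemma B.1(a) and (9), its conditional second moment is at most $2\eta_t^2s^2+2\varepsilon^2\gamma_t\rho_t^2$. Since $\eta_t\ge\max\{2^{-i},\varepsilon\gamma_t\}$,

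$$
\frac{\mathbb E_{t-1}\|\bar e_{t+1}\|^2}{\eta_t}\le\Big(\frac1{\eta_t}-1\Big)\|\bar e_t\|^2+4^i\delta_{t+1}^2+2s^2\eta_t+2\varepsilon\rho_t^2 .
$$

We have $\eta_1=1$. Because $\gamma_t$ is nondecreasing, $1/\eta_t-1\le1/\eta_{t-1}-1/2$ for $t\ge2$. Taking expectations and summing over $t<T$ gives

$$
\frac12\,\mathbb E\sum_{t=2}^T\|\bar e_t\|^2\le4^i\,\mathbb EJ+2s^2\,\mathbb E\sum_{t<T}\eta_t+2\varepsilon\mathbb ER .
$$

To finish, use $\bar e_1=-a_1$, the bound $s^2\sum_{t<T}\eta_t\le2^{-i}\Sigma+2s^2\log T+\varepsilon\gamma_T\Sigma$, and $\gamma_T\Sigma\le R$. ∎

### C.2 Bounds on the Aggregated Direction

Set $a_j=0$ for $j\le0$, and let $\omega_j=\|o_j-a_j\|$. Then $\mathbb E_{j-1}\omega_j^2\le\bar s^2$. Let $r_t$ be the median of $\omega_{t-7},\dots,\omega_{t-1}$, and let $k_t=\sum_{j=t-6}^t\|a_j-a_{j-1}\|$.

**Lemma C.2.** *We have $\|c_t-a_t\|\le3(r_t+k_t)$ and $\mathbb E\sum_tk_t^2\lesssim U$. For every $B>0$, we have $\mathbb E(r_t^2-B^2)_+\le12\,\bar s^8/B^6$.*

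*Proof.* At least four of the seven points lie within $r_t+k_t$ of $a_t$. Call them good. The ball of radius $2(r_t+k_t)$ around a good point contains four points. Hence so does the ball of this radius around $c_t$, and one of those four is good. This proves the first claim.

The second claim follows from $\sum_tk_t^2\le49\sum_{j=1}^T\|a_j-a_{j-1}\|^2$ and (9).

If $r_t^2>\theta$, then four of the seven $\omega_j^2$ exceed $\theta$. A union bound and successive conditional Markov inequalities give $\mathbb P(r_t^2>\theta)\le35(\bar s^2/\theta)^4$. Integrating over $\theta>B^2$ proves the third claim. ∎

**Lemma C.3.** *For an absolute constant $C_0$,*

$$
\mathbb E\mathcal E\le C_0\big(U+\Sigma^{2/3}(\mathbb EJ)^{1/3}+s^2T^{1/4}\log^2T\big).
$$

*Proof.* Apply Lemma B.3 with $b_t=o_t-c_t$, taking for $w$ the coordinate vector of estimator $i$:

$$
\sum_t\|\mathbf d_t-o_t\|^2\le\sum_t\|m_t^i-o_t\|^2+\lambda+\sum_t\pi_t\|o_t-c_t\|^2 .
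$$

Both $\mathbf d_t$ and $m_t^i$ are determined before sample $t$. In expectation, the conditional variance of $o_t$ therefore cancels between the first two sums. Since $\|\mathbb E_{t-1}o_t-a_t\|\le T^{-2}$, Lemma C.2 gives

$$
\mathbb E\mathcal E\lesssim\mathbb E\sum_t\|m_t^i-a_t\|^2+\lambda+\mathbb E\sum_t\pi_t(\omega_t^2+r_t^2+k_t^2).\tag{10}
$$

**Bounding the last sum in (10).** The weight $\pi_t\le1$ is also determined before sample $t$, so $\mathbb E[\pi_t\omega_t^2]\le\bar s^2\,\mathbb E\pi_t$. Next, $\pi_tr_t^2\le\pi_tB^2+(r_t^2-B^2)_+$. Choosing $B^2=\bar s^2T^{1/4}$ in Lemma C.2 yields

$$
\mathbb E\sum_t\pi_t(\omega_t^2+r_t^2+k_t^2)\lesssim U+\bar s^2T^{1/4}\Big(1+\mathbb E\sum_t\pi_t\Big).\tag{11}
$$

We have $2^{N-1}\le2T$ and $\bar s^2\le2\lambda$. Lemma C.1, together with Lemma C.2 for $B=\bar s$, gives the crude bound $\mathbb E\sum_t\|X_t\|_F^2\lesssim T^3(U+\lambda)$. By Lemma B.3, Jensen's inequality and $\log(1+\theta)\le\log T+\theta/T$,

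$$
\mathbb E\sum_t\pi_t\lesssim N\Big(\log T+\frac U{\lambda T}\Big).
$$

Since $NT^{-3/4}\lesssim1$, the right side of (11) is $\lesssim U+s^2T^{1/4}\log^2T$. The same bound holds for $\lambda$.

**Choosing the estimator.** If $\mathbb EJ\ge\Sigma$, take $i=0$. Otherwise let $\eta=\max\{1/T,(\mathbb EJ/\Sigma)^{1/3}\}$, and take $i$ with $\eta/2<2^{-i}\le\eta$. In both cases,

$$
2^{-i}\Sigma+4^i\,\mathbb EJ\lesssim s^2+\mathbb EJ+\Sigma^{2/3}(\mathbb EJ)^{1/3}.
$$

Inserting Lemma C.1 into (10) completes the proof. ∎

### C.3 Bounds on the Inner, System, and Outer Variables

The statements in this subsection and the next hold on every sample path.

**Lemma C.4.** *For $1\le t\le T$,*

$$
\frac{\kappa^3}\mu(Y_{t+1}^2-Y_t^2)\le\tau_t\big[-Y_t^2+2\kappa^2e_t^2+2\kappa^{-10}\|q_t\|^2\big]+C\delta_{t+1}Y_{t+1},\tag{12}
$$

$$
\frac1\mu(W_{t+1}^2-W_t^2)\le\tau_t\big[-W_t^2+3\kappa^2e_t^2+3\kappa^{-14}\|q_t\|^2+3\kappa^{-2}Y_t^2\big]+C\delta_{t+1}W_{t+1},\tag{13}
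$$

$$
\kappa^9\big(F_t(x_{t+1})-F_t(x_t)\big)\le\tau_t\big[-\tfrac12\|q_t\|^2+3\kappa^6(Y_t^2+W_t^2+e_t^2)\big].\tag{14}
$$

*Proof.* We use $\tau_t\le1/L$ throughout.

**Inner variable.** Let $\beta=\kappa^{-3}\tau_t$. Let $H$ be the average of $\nabla_y^2g_t(x_t,\cdot)$ over the segment from $y_t$ to $y_{t+1}$, so that $\mu I\preceq H\preceq\ell I$. Then

$$
\nabla_yg_t(x_t,y_{t+1})=(I-\beta H)a_t^y-\beta H(\mathbf d_t^y-a_t^y).
$$

Replacing $x_t$ by $x_{t+1}$ changes this vector by at most $L\beta\kappa^{-6}\|q_t\|$. Then replacing $g_t$ by $g_{t+1}$ changes it by at most $\delta_{t+1}$. Therefore

$$
Y_{t+1}\le(1-\mu\beta)Y_t+\mu\beta\big(\kappa e_t+\kappa^{-5}\|q_t\|\big)+\delta_{t+1},
$$

and Lemma B.2 gives (12).

**System variable.** Since $v_t^\circ(z_t)\in\mathcal Z_p$, identity (8) gives $\|v_{t+1}-v_t^\circ(z_t)\|\le(1-\mu\tau_t)W_t+\tau_te_t$. Also,

$$
\|z_{t+1}-z_t\|\le\tau_t\big(\kappa^{-9}\|q_t\|+\kappa^{-3}(Y_t+e_t)\big).
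$$

By Lemma B.1(c) and $1/\mu\le\kappa/4$,

$$
W_{t+1}\le(1-\mu\tau_t)W_t+\mu\tau_t\big(\kappa e_t+\kappa^{-7}\|q_t\|+\kappa^{-1}Y_t\big)+\delta_{t+1}/\mu .
$$

Lemma B.2 gives (13).

**Outer variable.** The optimality condition of the projection gives $\langle\mathbf d_t^x,q_t\rangle\ge\|q_t\|^2$. By Lemma B.1(d) and Young's inequality, the left side of (14) is at most

$$
\tau_t\big[-\langle\nabla F_t(x_t),q_t\rangle+\tfrac14\|q_t\|^2\big]\le\tau_t\big[-\tfrac12\|q_t\|^2+\|\nabla F_t(x_t)-\mathbf d_t^x\|^2\big].
$$

Finally, $\|\nabla F_t(x_t)-\mathbf d_t^x\|\le\kappa^3(Y_t+W_t+e_t)$. ∎

Put $Z_t^2=\|q_t\|^2+Y_t^2+W_t^2$. By (8), $\mu W_t\le\|a_t^v\|\le\ell W_t$. Since also $\|a_t^y\|=Y_t$,

$$
\rho_t^2\le C(Z_t^2+e_t^2),\qquad Z_t^2\le C(\rho_t^2+e_t^2).\tag{15}
$$

**Lemma C.5.** *We have*

$$
\sum_{t=1}^T\tau_t\rho_t^2\le C\Big(\Delta_T+\tau_T\mathcal E+\sqrt{J(Q+\mathcal E)}\Big).
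$$

*Proof.* Let $\Phi_t=\kappa^9F_t(x_t)+\kappa^{11}Y_t^2/\mu+\kappa^8W_t^2/\mu$. Add (14) to $\kappa^8$ times the sum of (12) and (13). The coefficients of $\tau_t\|q_t\|^2$, $\tau_tY_t^2$ and $\tau_tW_t^2$ are, respectively,

$$
-\tfrac12+2\kappa^{-2}+3\kappa^{-6},\qquad 6\kappa^6-\kappa^8,\qquad 3\kappa^6-\kappa^8 .
$$

Each is at most $-1/4$ because $\kappa\ge4$. Hence

$$
\Phi_{t+1}-\Phi_t\le-\tfrac14\tau_tZ_t^2+C\tau_te_t^2+\kappa^9(F_{t+1}-F_t)(x_{t+1})+C\delta_{t+1}(Y_{t+1}+W_{t+1}).
$$

Sum over $t\le T$. Since $Y_1^2\le\ell^2E_1$ and $W_1\le2p$, we have $\Phi_1-\Phi_{T+1}\le C(1+M+E_1)$. The changes in $F_t$ contribute at most $\kappa^9V_T$. By Cauchy–Schwarz, (15) and $\delta_{T+1}=0$, the last terms contribute at most $C\sqrt{J(Q+\mathcal E)}$. The claim follows from $\tau_t\le\tau_T$ and (15). ∎

### C.4 Bounds from the Increasing Step Size

**Lemma C.6.** *For a constant $C_1$ depending only on $\ell$ and $\mu$,*

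$$
R\le C_1\mathcal E+C_1\varepsilon^{-2}\big(\Delta_T+J+\Sigma^{1/3}\Delta_T^{2/3}+\sqrt{\Sigma J}\big).
$$

*Proof.* By S2 and Lemma B.1(a),

$$
R\le1+Q+\max_t\|\mathbf d_t^x\|^2\le1+Q+2L^2+2\mathcal E .
$$

The claim therefore holds if $Q\le R/2$. It also holds if $R\le\mathcal E$. So assume $Q>R/2$ and $\mathcal E<R$.

For $r>0$, let $\tau(r)=(\varepsilon/L)\sqrt{r/(r+\Sigma)}$. This function is nondecreasing, and $\tau(r)\ge\tau(R)\sqrt{r/R}$ for $r\le R$. Since $\tau_t=\tau(R_t)$ and $R_t\ge Q_t$,

$$
\sum_t\tau_t\rho_t^2\ge\int_0^Q\tau(r)\,dr\ge\tau(R)\int_0^{R/2}\sqrt{r/R}\,dr\ge\frac{R\,\tau(R)}5 .
$$

Combine this with Lemma C.5, use $Q+\mathcal E\le2R$, and divide by $\tau(R)=\tau_T$:

$$
R\le C\mathcal E+\frac C\varepsilon\Big(\Delta_T+\sqrt{JR}+\Delta_T\sqrt{\Sigma/R}+\sqrt{\Sigma J}\Big).
$$

Thus $R$ is at most five times one of the five terms on the right. Solving for $R$ in each case gives, respectively, the bounds $C\mathcal E$, $C\varepsilon^{-1}\Delta_T$, $C\varepsilon^{-2}J$, $C\varepsilon^{-2/3}\Sigma^{1/3}\Delta_T^{2/3}$ and $C\varepsilon^{-1}\sqrt{\Sigma J}$. ∎

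### C.5 Proof of Theorem 2.5

Let $\mathcal B$ be the expression in parentheses in (6). We have $\|a_1\|^2\le C\Delta_T$ and $\mathbb EJ\le2p^2\Psi_T$. Also,

$$
\mathbb E\sqrt{\Sigma J}\le\sqrt{\Sigma\,\mathbb EJ}\le\Sigma^{2/3}(\mathbb EJ)^{1/3}+\mathbb EJ .
$$

Lemmas C.3 and C.6 therefore give

$$
\mathbb E\mathcal E\le C_0\varepsilon\,\mathbb ER+C\mathcal B,\qquad \mathbb ER\le C_1\,\mathbb E\mathcal E+C\varepsilon^{-2}\mathcal B .
$$

Fix $\varepsilon=\min\{1,1/(2C_0C_1)\}$. Since $\mathbb ER$ is finite, we obtain $\mathbb ER+\mathbb E\mathcal E\le C\mathcal B$.

It remains to bound (2). For $t\ge2$, the projection in S2 gives $q_{t-1}-\mathbf d_{t-1}^x\in\mathcal N_{\mathcal X}(x_t)$. By Lemma B.1(d) and (9),

$$
\begin{aligned}
\operatorname{dist}\big(0,\nabla F_t(x_t)+\mathcal N_{\mathcal X}(x_t)\big)
&\le\|q_{t-1}\|+\|\nabla F_t(x_t)-a_t^x\|+\|a_t-a_{t-1}\|+e_{t-1}\\
&\le2\rho_{t-1}+\kappa^3(Y_t+W_t)+\delta_t+e_{t-1}.
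\end{aligned}
$$

The first round contributes at most $L^2$. Squaring, summing and using (15) gives

$$
\mathrm{Reg}_T\le C\big(1+\mathbb ER+\mathbb E\mathcal E+\mathbb EJ\big)\le C\mathcal B .\qquad∎
$$

### C.6 Proofs of Corollaries 2.7 and 2.8

*Proof of Corollary 2.7.* Let $B$ be the diameter of $\mathcal X$. Subtract the constant $F_t(x_1)$ from each $f_t$. This leaves the algorithm, the regret and $\Psi_T$ unchanged, and we may now take $M=LB$. Write

$$
(F_t-F_{t-1})(x)=\big[f_t(x,y_t^*(x))-f_t(x,y_{t-1}^*(x))\big]+(f_t-f_{t-1})(x,y_{t-1}^*(x)).
$$

The bracket is at most $\ell\sup_x\|y_t^*(x)-y_{t-1}^*(x)\|$ in absolute value. The last term is Lipschitz in $x$ with constant $(1+p)\sup_z\|\nabla(f_t-f_{t-1})(z)\|$. The left side vanishes at $x_1$. By Cauchy–Schwarz, the shifted functions therefore have $V_T\le C(1+B)\sqrt{T\Psi_T}$.

If $\Psi_T\le T$, then $\Psi_T\le\sqrt{T\Psi_T}\le T^{2/3}\Psi_T^{1/3}$, and (6) gives the claim. Otherwise, use $\mathrm{Reg}_T\le L^2T$. ∎

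*Proof of Corollary 2.8.* Maintain $\tilde y_1=y_1$ and $\tilde y_{t+1}=\tilde y_t-\ell^{-1}\nabla_yg_t(x_1,\tilde y_t;\zeta_t)$. Run Algorithm 1 in phases of lengths $2,4,8,\dots$. A phase beginning in round $t$ starts from $(x_1,\tilde y_t,v_1)$.

Let $b_t=\mathbb E\|\tilde y_t-y_t^*(x_1)\|^2$. The noiseless gradient step contracts by the factor $1-1/p$, so

$$
b_{t+1}\le(1-1/p)\,b_t+p\,\|y_{t+1}^*(x_1)-y_t^*(x_1)\|^2+\sigma^2 .
$$

Unrolling gives $b_t\le p\sigma^2+b_t'$, where $b_t'\ge0$ and $\sum_{t\le T}b_t'\le pE_1+p^2H_{2,T}$.

For the analysis, complete the last phase by repeating the objectives of round $T$. This adds no variation and cannot decrease the regret. If $\Delta^{(k)}$ denotes the value of $\Delta$ for phase $k$, then

$$
\mathbb E\Delta^{(k)}\le C(\Delta_T+\Psi_T+\sigma^2),\qquad
\sum_k\mathbb E\Delta^{(k)}\le C\big(\Delta_T+\Psi_T+(1+M+\sigma^2)\log T\big).
$$

The expected values of $\Psi$ for the phases sum to at most $\Psi_T$. Apply Theorem 2.5 to each phase conditionally on the past, and use Jensen's inequality. The terms with a positive power of the phase length sum geometrically. The result follows from

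$$
(\sigma^2T)^{1/3}(\sigma^2+\Psi_T)^{2/3}\le\sigma^2T^{1/3}+(\sigma^2T)^{2/3}\Psi_T^{1/3}+\Psi_T .\qquad∎
$$

### C.7 Proof of Theorem 4.1

Each coordinate of a finite-difference gradient has error at most $\ell r/2$. With $\bar v=(0,v)$, coordinate $j$ of (7) equals

$$
\int_0^1\!\!\int_0^1\mathbf e_j^\top\nabla^2g_t(z+\theta r\mathbf e_j+\theta'r\bar v;\zeta_t)\,\bar v\;d\theta\,d\theta' .
$$

This differs from $\mathbf e_j^\top\nabla^2g_t(z;\zeta_t)\bar v$ by at most $\ell rp(1+p)/2\le\ell rp^2$. The total error in $\hat h_t(u)$ is therefore at most $\ell r\sqrt d\,(1+p^2)\le T^{-2}$, which the proof of Theorem 2.5 allows. Each of the two query points needs $d+1$ values of $f_t(\cdot\,;\xi_t)$ and $2(d+1)$ values of $g_t(\cdot\,;\zeta_t)$. ∎

## Appendix D. Proof of the Lower Bound

**Proof Roadmap.** We move the inner solution through random points of a packing. Lemma D.1 splits the packing into two halves that generate nearly the same observations. Lemma D.2 builds a smooth function that takes opposite values on the two families of paths. The outer objective turns this sign into a hypergradient.

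Notation in this appendix is local. Put

$$
m=\lceil32\log(3T)\rceil,\qquad n=\big\lceil(\sigma^2T/\Psi)^{1/3}\big\rceil,\qquad r^2=\min\Big\{1,\frac{\sigma^2}{32n}\Big\}.
$$

### D.1 The Inner Objectives

Take a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise Hamming distances at least $m/4$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. The subset therefore has at least $e^{m/8}$ elements. After discarding at most one, we obtain a set $\mathcal C$ of $2K$ unit vectors, with $K\ge e^{m/8}/4$ and pairwise inner products at most $1/2$.

For $0\le k<T$, let $\Lambda_k(t)=(1-|(t-1)/n-k|)_+$. At each time $1\le t\le T$ these weights sum to one, and at most two of them, with consecutive indices, are nonzero. Also $\sum_t\Lambda_k(t)^2\le n$. Given $w_0,\dots,w_{T-1}\in\mathcal C$, define

$$
\theta_t=r\Big(\sum_{k\text{ even}}\Lambda_k(t)w_k,\ \sum_{k\text{ odd}}\Lambda_k(t)w_k\Big)\in\mathbb R^{2m},
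$$

$$
g_t(x,y;\zeta_t)=\tfrac12\|y\|^2-\langle y,\zeta_t\rangle,\qquad \zeta_t\sim\mathrm N\Big(\theta_t,\frac{\sigma^2}{2m}I\Big).
$$

Then $y_t^*(x)=\theta_t$ and $\|\theta_t\|\le1$. The gradient noise has variance $\sigma^2$, and the Hessian is constant. Since $\|\theta_t-\theta_{t-1}\|^2=2r^2/n^2$, along any trajectory we have

$$
H_{2,T}+G_T\le\frac{4Tr^2}{n^2}\le\frac{\sigma^2T}{8n^3}\le\Psi .\tag{16}
$$

For a partition $\mathcal C=\mathcal C_+\cup\mathcal C_-$, let $\mathbb P_\pm$ be the law of $(\zeta_1,\dots,\zeta_T)$ when the $w_k$ are independent and uniform on $\mathcal C_\pm$.

**Lemma D.1.** *Some partition with $|\mathcal C_\pm|=K$ satisfies $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.*

*Proof.* The vector $w_k$ affects only the half of $\zeta_t$ with the parity of $k$, and only at times when $\Lambda_k(t)>0$. These blocks of coordinates are disjoint for different $k$. Hence $\mathbb P_\pm$ are products over the blocks and the remaining coordinates, which are pure noise. So $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sum_k\mathrm{TV}_k$, where $\mathrm{TV}_k$ is the distance on block $k$.

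Let $\mathcal L_k(w)$ be the likelihood ratio of block $k$, given $w_k=w$, with respect to the centered Gaussian law. Writing $\mathbb E_0$ for expectation under that law,

$$
\mathbb E_0\,\mathcal L_k(w)^2=\exp\Big(\frac{2mr^2}{\sigma^2}\sum_t\Lambda_k(t)^2\Big)\le e^{m/16}.
$$

Group $\mathcal C$ into pairs $(c_j,c_j')$. Use independent uniform signs $\varsigma_j$ to decide which member of each pair goes to $\mathcal C_+$. Then

$$
\mathrm{TV}_k=\frac12\,\mathbb E_0\Big|\frac1K\sum_{j=1}^K\varsigma_j\big(\mathcal L_k(c_j)-\mathcal L_k(c_j')\big)\Big| .
$$

Apply Cauchy–Schwarz, the orthogonality of the signs, and $(a-b)^2\le a^2+b^2$ for $a,b\ge0$. This gives

$$
\mathbb E_\varsigma\mathrm{TV}_k\le\frac12\sqrt{2e^{m/16}/K}\le\sqrt2\,e^{-m/32}\le\frac1{2T}.
$$

Summing over $k$ shows that some choice of signs works. ∎

Fix such a partition.

### D.2 The Outer Objective

**Lemma D.2.** *There is a function $\phi:\mathbb R^{2m}\to[-1,1]$ whose gradient is bounded and Lipschitz with absolute constants, such that*

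$$
\phi\big(aw,(1-a)w'\big)=\pm1\qquad\text{for all }a\in[0,1]\text{ and }w,w'\in\mathcal C_\pm .
$$

*Proof.* For $w\in\mathcal C$, let $I_w=\{aw:1/2\le a\le1\}$, and define on $\mathbb R^m$

$$
\chi_w(y)=\big(1-25\operatorname{dist}(y,I_w)^2\big)_+^2 .
$$

Its gradient is $-100(1-25\|b\|^2)_+\,b$, where $b=y-\Pi_{I_w}y$ is a $1$-Lipschitz function of $y$. So the gradient is bounded and Lipschitz with absolute constants.

For distinct $w,w'\in\mathcal C$, $a\ge1/2$ and $a'\ge0$,

$$
\|aw-a'w'\|^2\ge a^2+a'^2-aa'\ge\tfrac34a^2>(2/5)^2 .
$$

Thus the supports of the $\chi_w$ are a positive distance apart, and $\chi_w$ vanishes on the ray through any $w'\ne w$. Consequently $\phi_0=\sum_{w\in\mathcal C_+}\chi_w-\sum_{w\in\mathcal C_-}\chi_w$ obeys the same derivative bounds as a single $\chi_w$.

Let $\psi(b)=\sin(\pi b/2)$ for $|b|\le1$, and $\psi(b)=\operatorname{sign}(b)$ otherwise. Its derivative is bounded and Lipschitz. Set $\phi(y^1,y^2)=\psi(\phi_0(y^1)+\phi_0(y^2))$. At $(aw,(1-a)w')$, the argument of $\psi$ is $\pm\big(\chi_w(aw)+\chi_{w'}((1-a)w')\big)$. Both summands are nonnegative, and at least one equals $1$. ∎

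### D.3 Proof of Theorem 3.1

In every round, use the same noiseless outer objective

$$
f(x,y)=\tfrac12x^2-r^2\sin(x/r)\,\phi(y/r).
$$

Since $r\le1$, Lemma D.2 shows that Assumption 2.2 holds with an absolute constant $\ell$. If all $w_k$ lie in $\mathcal C_\pm$, then $\phi(\theta_t/r)=\pm1$ for every $t$, and

$$
F_t(x)=F_\pm(x):=\tfrac12x^2\mp r^2\sin(x/r).
$$

Hence $V_T=D_T=0$ and $|F_t|\le2$. By (16), $\Psi_T\le\Psi$.

For $x\in[-1,1]$ and $\alpha\in(0,1]$, the point $x-\alpha F_\pm'(x)=(1-\alpha)x\pm\alpha r\cos(x/r)$ lies in $[-1,1]$. The projection is therefore inactive, and the regret in round $t$ is $F_\pm'(x_t)^2$. For every $x$,

$$
F_+'(x)^2+F_-'(x)^2=2x^2+2r^2\cos^2(x/r)\ge2r^2,
$$

because $r^2\sin^2(x/r)\le x^2$.

The decision $x_t$ is a function of $f$, the observations, and independent internal randomness. The function $f$ is the same under both hypotheses. By Lemma D.1,

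$$
\mathbb E_+F_+'(x_t)^2+\mathbb E_-F_-'(x_t)^2\ge2r^2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)\ge r^2 .
$$

Sum over $t$, and average over the sign and the vectors $w_k$. Some fixed instance then has $\text{BL-Reg}_T\ge Tr^2/2$. Finally, $\Psi\le\sigma^2T$ implies $n\le2(\sigma^2T/\Psi)^{1/3}$, so

$$
\frac{Tr^2}2\ge\frac1{128}\min\big\{T,\ (\sigma^2T)^{2/3}\Psi^{1/3}\big\}.\qquad∎
$$
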